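\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{remark}[prop]{Remark}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\s}{{\mathcal S}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bt}{\boldsymbol\theta}

\begin{document}

\title{When is the concave fit to a convex regression function linear?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
The double cone test of Sen and Meyer is developed under the condition that the least squares concave fit to any convex function is its linear fit. With one predictor this is true for every design. We ask for which designs it is true with several predictors, and find that the answer is governed by simplices. A bounded design can satisfy the condition only if its convex hull is a simplex, and every simplex carries such designs. Our main theorem is that the condition holds for all Dirichlet distributions on a triangle and for all pairs of independent gamma predictors. It therefore characterizes triangles among planar convex bodies. For sums of convex ridge functions we prove that it characterizes simplices in every dimension. We also show that it is preserved by scale mixing, so that it holds for multivariate $t$ designs. The condition is a covariance inequality for convex functions which Hu proved for the normal distribution. To our knowledge these are the first other multivariate densities shown to satisfy it.

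\section{Introduction}
Let $X_1,\ldots,X_n$ be points in $\R^d$ and consider the model
\begin{equation}\label{eq:Mdl}
Y_i=\phi_0(X_i)+\sigma\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
with $\sigma>0$ and i.i.d.\ errors of mean 0 and variance 1. To test whether $\phi_0$ is affine, \citet{SM} compute a convex and a concave least squares fit and compare each with the linear fit. Their standing condition (A2), which they use in discussing unbiasedness, says that the two fits do not respond to each other's signals: in the absence of noise, the concave fit to a convex $\phi_0$ is just the linear fit. They check this for $d=1$. In this paper we ask when it is true for $d\ge2$.

The condition depends only on the design distribution $\mu$, which may be the empirical distribution of the $X_i$ or the population from which they are drawn. If $X\sim\mu$ has covariance matrix $\Sigma$, then (A2) is equivalent to
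\begin{equation}\label{eq:Main}
\Cov(f,g)\ \ge\ \Cov(f,X)^\top\Sigma^{-1}\Cov(g,X)\qquad\mbox{for all convex }f,g,
\end{equation}
where $f,g$ stand for $f(X),g(X)$. In other words, the linear regression residuals of two convex functions never make an obtuse angle. We call such a design {\em acute}. Three examples describe our results.

\medskip
{\bf Example 1:} Let $\mu$ be uniform on a convex body $K\subset\R^2$. If $K$ is the unit disc, the linear fit to $x_1^2$ is the constant $1/4$, while the concave function $\E(x_1^2\mid x_2)=(1-x_2^2)/3$ fits strictly better. So the disc is not acute. Neither is the unit square, where the two sides of~\eqref{eq:Main} differ by $-1/48^2$ for $f=(1/2-x_1-x_2)_+$ and $g=(x_1-x_2-1/2)_+$. We show that $\mu$ is acute {\em if and only if $K$ is a triangle}. On every other region there is a convex regression function for which the concave half of the test statistic stays bounded away from zero.

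\medskip
{\bf Example 2:} Suppose that the predictors are the proportions of $d+1$ ingredients in a mixture, so that the design region is a simplex. With three ingredients every Dirichlet design is acute. With any number of ingredients, the uniform design satisfies~\eqref{eq:Main} for all functions $\sum_j\psi_j(a_j^\top x)$ with convex $\psi_j$, a class that includes additive and single index models. No convex body other than a simplex has this property. Finite designs satisfying (A2) exactly can be obtained by replicating the vertices.

\medskip
{\bf Example 3:} Unbounded designs are less restricted. Two independent gamma predictors form an acute design, whatever their parameters. So does the multivariate $t$ distribution with more than two degrees of freedom, in every dimension.

\medskip
For $d=1$, inequality~\eqref{eq:Main} goes back to \citet{Lupas}. \citet{Hu} proved it for the multivariate normal distribution; see \citet{Harge} for another proof and \citet{DNS} for a quantitative form for even functions. The closest work on other distributions is that of \citet{BHS}, who ask what remains true for general product measures. They obtain~\eqref{eq:Main} when, for each $i,j$, the derivatives $\partial_{ij}f$ and $\partial_{ij}g$ have the same constant sign. For products of symmetric laws they also treat coordinatewise convex functions, one of which is even in every coordinate. For functions that are both even, positive correlation under Gaussian mixtures follows from \citet{ENT}. Our results need no sign or symmetry condition. Some restriction on the product measure is then unavoidable, since by Theorem~\ref{thm:Nec} no product of two or more bounded laws is acute.

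The rest of the paper is arranged as follows. Section~\ref{Prelim} fixes notation and records the known results that we use. Section~\ref{Results} contains the main theorems and their consequence for the concave fit. Models with pairwise interactions and scale mixtures are treated in Section~\ref{Ext}, and Section~\ref{Disc} states what is left open. The longer proofs are in the Appendix.

\section{Preliminaries}\label{Prelim}
A {\em design} is a probability measure $\mu$ on $\R^d$ with a finite, nonsingular covariance matrix $\Sigma$. Let $\s\subset L_2(\mu)$ be the space of affine functions and $P$ the orthogonal projection onto $\s$. Define
\[
Q(f,g):=\E[(f-Pf)(g-Pg)]=\Cov(f,g)-\Cov(f,X)^\top\Sigma^{-1}\Cov(g,X).
\]
This form is unchanged when affine functions are added to $f$ and $g$, and under affine changes of coordinates.

A function is {\em max-affine} ({\em max-linear}) if it is the maximum of finitely many affine (linear) functions. Let $\I$ be the closure in $L_2(\mu)$ of the max-affine functions, and let $\D:=-\I$. A convex function on an open convex set is an increasing limit of max-affine functions. By dominated convergence, $\I$ therefore contains every square integrable convex function defined on an open convex set of full measure. For a finite design, $\I\cup\D$ is the double cone of \citet[Example~3]{SM}.

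We say that $\mu$ is {\em acute} if $Q\ge0$ on $\I\times\I$. It is enough to check this on max-affine functions.

\begin{lemma}\label{lem:Equiv}
The following are equivalent: (i) $\mu$ is acute; (ii) condition (A2) holds, i.e., $\I\cap\s^\perp$ is contained in the polar cone of $\D$; (iii) the projection of every $f\in\I$ onto $\D$ is $Pf$.
\end{lemma}
\begin{proof}
As $\I\cap\s^\perp=\{f-Pf:f\in\I\}$, (ii) restates (i). Since $Pf\in\D$ and $f-Pf\perp Pf$, the function $Pf$ is the projection of $f$ onto the cone $\D$ exactly when $\E[(f-Pf)\psi]\le0$ for all $\psi\in\D$. This says that $Q(f,g)\ge0$ for all $g\in\I$.
\end{proof}

A {\em hinge} is a function $(a^\top x-c)_+$. We say that $\mu$ is {\em ridge-acute} if $Q(f,g)\ge0$ for all hinges $f,g$. By bilinearity and approximation the inequality then holds for all finite sums of square integrable functions $\psi(a^\top x)$ with $\psi:\R\to\R$ convex.

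We use the following two known results. For (a) in this generality see \citet[Theorem~1.2(1)]{BHS}; part (b) is due to \citet{Hu}.
\begin{thm}\label{thm:Known}
(a) Every design on $\R$ is acute. (b) Every normal design on $\R^d$ is acute.
\end{thm}

For $\alpha\in(0,\infty)^p$ let $\E_\alpha$ and $Q_\alpha$ refer to independent gamma variables $x_1,\ldots,x_p$ with shapes $\alpha_i$ and unit scale. Their sum $S$ is independent of $\Lambda:=x/S$, and $\Lambda$ has the Dirichlet$(\alpha)$ distribution. We regard the latter as a design of dimension $p-1$. It is uniform on the simplex when all $\alpha_i=1$. Every max-affine function on the simplex is the restriction of a max-linear function on $\R^p$, and every hinge is the restriction of a function $(a^\top x)_+$.

\begin{lemma}\label{lem:Lift}
If $f,g$ are max-linear on $\R^p$ and $Q$ refers to the Dirichlet$(\alpha)$ design, then $Q_\alpha(f,g)=\E(S^2)\,Q(f,g)$.
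\end{lemma}
\begin{proof}
Write the linear fit to $f$ on the simplex as a linear form $l$, and put $r=f-l$, so that $r(x)=S\,r(\Lambda)$. Then $\E_\alpha r=\E S\,\E r(\Lambda)=0$ and $\E_\alpha[x_ir]=\E S^2\,\E[\Lambda_ir(\Lambda)]=0$. Thus $r$ is also the residual of $f$ under the gamma design. The same holds for $g$, and independence gives the result.
\end{proof}

\section{Our results}\label{Results}
\subsection{The shape of the design region}

\begin{thm}\label{thm:Nec}
If a design with bounded support is ridge-acute, and in particular if it is acute, then the convex hull $K$ of its support is a simplex.
\end{thm}
\begin{proof}
Let $\kappa(x,y):=1+(x-\E X)^\top\Sigma^{-1}(y-\E X)$, which is affine in each argument. Suppose that $f,g\ge0$ have positive means and that $fg=0$ on $K$. With $x_f:=\E[Xf]/\E f$ we have
\begin{equation}\label{eq:Caps}
Q(f,g)=-\E f\;\E g\;\kappa(x_f,x_g).
\end{equation}
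Let $y$ be an exposed point of $K$, i.e., the unique maximizer over $K$ of a linear form $l$. Then $y$ is in the support of $\mu$, so the hinge $f=(l-l(y)+\eta)_+$ has positive mean for each $\eta>0$. As $\eta\downarrow0$ the cap $K\cap\{f>0\}$ shrinks to $y$, and so $x_f\to y$. Applying~\eqref{eq:Caps} to two such hinges shows that $\kappa(y,y')\le0$ for any two distinct exposed points.

If there were $d+2$ exposed points, Radon's theorem would split them into two disjoint sets whose convex hulls share a point $z$. Then $\kappa(z,z)\le0$, whereas $\kappa(z,z)\ge1$. A convex body is the closed convex hull of its exposed points \citep[Theorem~18.7]{Rock}, so $K$ is a simplex.
\end{proof}

Thus, for $d\ge2$, (A2) fails for every full factorial design and for every sample whose convex hull has more than $d+1$ vertices. The next result shows that nothing further can be said about the hull. Let $e_1,\ldots,e_{d+1}$ be the vertices of the standard simplex.

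\begin{prop}\label{prop:Rep}
Let $\nu$ be a probability measure on the simplex that gives positive mass to its relative interior. Let $\bar x$ be its mean and $\rho(x):=\min_ix_i/\bar x_i$. If $w\ge1/\int\rho^2d\nu$, then the design proportional to $\nu+w\sum_i\delta_{e_i}$ is acute.
\end{prop}
\begin{proof}
Subtracting linear interpolants and changing both signs, it suffices to consider concave $u,v\ge0$ that vanish at the vertices. Up to a positive factor,
\[
Q(u,v)=\int uv\,d\nu-\Big(\int xu\,d\nu\Big)^{\!\top}\Big(wI+\int xx^\top d\nu\Big)^{-1}\Big(\int xv\,d\nu\Big).
\]
Since $\|x\|\le1$, the subtracted term is at most $w^{-1}\int u\,d\nu\int v\,d\nu$. Each $x$ can be written as $\rho(x)\bar x+(1-\rho(x))y$ with $y$ in the simplex. Concavity gives $u(x)\ge\rho(x)u(\bar x)\ge\rho(x)\int u\,d\nu$, and likewise for $v$. Hence $Q(u,v)\ge0$.
\end{proof}

\subsection{Triangles and simplices}
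Proposition~\ref{prop:Rep} works because heavy vertices pin down the linear fit. Our main result is that on a triangle no such help is needed.

\begin{thm}\label{thm:Tri}
The Dirichlet$(\alpha_1,\alpha_2,\alpha_3)$ design is acute for all $\alpha_1,\alpha_2,\alpha_3>0$. So is the joint distribution of any two independent gamma variables.
\end{thm}

The inequality is sharp for every $\alpha$. For example, $Q(x_3^2,|x_1-x_2|)=0$ under the Dirichlet design, because the conditional means of $x$ and of $|x_1-x_2|$ given $x_3$ are affine in $x_3$.

\begin{remark}
The normal case can be proved by using that the Ornstein--Uhlenbeck semigroup preserves convexity. This route is closed here. For two independent standard exponentials, the degree two component of $|x_1-x_2|$ in the Laguerre expansion has a Hessian with diagonal entries $1/4$ and off-diagonal entries $-1/2$, and is not convex. After the affine part is removed, this component dominates the Laguerre semigroup at large times.
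\end{remark}

The proof is in Section~\ref{PfTri}. Its idea is to learn about a gamma vector gradually, from Poisson counts whose rates are its coordinates. The posterior remains a product of gamma laws. This is a form of the stochastic localization of \citet{Eldan}; see \citet{Montanari} for Poisson observation schemes. A given coordinate may push the expected posterior value of $Q$ in either direction. We show that there is always {\em some} coordinate, depending on $f$ and $g$, that does not push it up.

A related argument, given in Section~\ref{PfRidge}, covers ridge functions in all dimensions.

\begin{thm}\label{thm:Ridge}
For every $d\ge1$, the uniform design on a $d$-dimensional simplex and the joint distribution of $d$ independent exponential variables are ridge-acute.
\end{thm}

Combining Theorems~\ref{thm:Nec}, \ref{thm:Tri} and~\ref{thm:Ridge} with affine invariance gives the characterizations announced in Examples 1 and 2.

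\begin{cor}\label{cor:Char}
Let $\mu$ be uniform on a convex body $K\subset\R^d$. Then $\mu$ is ridge-acute if and only if $K$ is a simplex. If $d=2$, then $\mu$ is acute if and only if $K$ is a triangle.
\end{cor}

\subsection{Asymptotic behavior of the concave fit}
A sample from an acute design usually violates (A2), by Theorem~\ref{thm:Nec}. Nevertheless it is the population that decides the large sample behavior. Consider model~\eqref{eq:Mdl} with $X_i$ i.i.d.\ $\mu$, independent of the errors. Let $\hat\bt_S\in\R^n$ be the linear fit to $\mathbf Y=(Y_1,\ldots,Y_n)$. As in \citet[Section~4.3]{SM}, let $\hat\bt_{D,L}$ be the least squares fit over concave functions with Lipschitz constant at most $L$, and put
\[
T_{D,L}:=\|\hat\bt_{D,L}-\hat\bt_S\|^2\big/\|\mathbf Y-\hat\bt_S\|^2.
\]
The choice $L=\infty$ gives the concave half of the double cone statistic. The following is proved in Section~\ref{PfStat}.

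\begin{thm}\label{thm:Stat}
Let $\mu$ have bounded support.
\begin{itemize}
\item[(a)] If $\mu$ is acute, $\phi_0:\R^d\to\R$ is convex and $\|\nabla P\phi_0\|<L<\infty$, then $T_{D,L}\to0$ a.s.
\item[(b)] If $\mu$ is not acute, there is a convex $\phi_0$ such that $\liminf_nT_{D,L}>0$ a.s.\ for all large $L$, including $L=\infty$.
\end{itemize}
\end{thm}

\section{Extensions}\label{Ext}
\subsection{Models with pairwise interactions}
Theorem~\ref{thm:Tri} has a consequence in higher dimensions in which the concave fit is unrestricted.

\begin{cor}\label{cor:Pair}
Let $\mu$ be a Dirichlet design or a product of gamma laws, of any dimension $d\ge2$. If $f=\sum_{i<j}f_{ij}(x_i,x_j)$ with each $f_{ij}$ convex and square integrable, then the projection of $f$ onto $\D$ is $Pf$.
\end{cor}
\begin{proof}
By the proof of Lemma~\ref{lem:Equiv}, it suffices to show that $Q(f_{ij},g)\ge0$ for each pair and each max-affine $g$. Let $Z=(x_i,x_j)$, whose law is acute by Theorem~\ref{thm:Tri}. The vector of remaining coordinates has the form $(1-x_i-x_j)W$ in the Dirichlet case and $W$ in the gamma case, with $W$ independent of $Z$. Conditioning on $Z$ therefore takes affine functions to affine functions and convex functions to convex functions. By the first property, the residual $r(Z)$ of $f_{ij}$ regressed on $Z$ is also its residual under $\mu$. By the second, $Q(f_{ij},g)=\E[r(Z)\,\E(g\mid Z)]\ge0$.
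\end{proof}

\subsection{Scale mixtures}
\citet{ENT} and \citet{BHS} use Chebyshev's association inequality to pass from normal laws to their mixtures, under evenness assumptions. Applying it under a size-biased law allows us to keep track of the linear part.

\begin{thm}\label{thm:Mix}
Let $Z$ have mean zero and an acute distribution. If $R>0$ is independent of $Z$ and $\E R^2<\infty$, then the distribution of $X=RZ$ is acute. In particular, multivariate $t$ distributions with more than two degrees of freedom are acute.
\end{thm}
\begin{proof}
Rescale so that $\E R^2=1$. Then $X$ and $Z$ have the same mean and covariance matrix. Let $f,g$ be max-affine. Subtracting supporting affine functions, we may assume that they are nonnegative and vanish at the origin. Then $f(tz)/t$ and $g(tz)/t$ are nondecreasing in $t>0$. Write $\tilde\E[\,\cdot\,]:=\E[R^2\,\cdot\,]$, and define the convex Lipschitz function
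\[
\hat f(z):=\E[Rf(Rz)]=\tilde\E[f(Rz)/R],
\]
and $\hat g$ similarly. Chebyshev's inequality under $\tilde\E$ gives, for every $z$,
\[
\E[f(Rz)g(Rz)]\ge\hat f(z)\hat g(z),\qquad
0\le\E f(Rz)\le\hat f(z)\,\tilde\E[1/R]\le\hat f(z),
\]
where the last step uses $\E R\le1$. The second bound holds for $g$ as well. Also $\E[Xf(X)]=\E[Z\hat f(Z)]$, and likewise for $g$. Comparing the three terms of
\[
Q(f,g)=\E[fg]-\E f\,\E g-\E[Xf]^\top\Sigma^{-1}\E[Xg]
\]
with their counterparts for $\hat f(Z),\hat g(Z)$ shows that $Q(f,g)\ge0$. The last assertion follows from Theorem~\ref{thm:Known}(b).
\end{proof}

\section{Discussion}\label{Disc}
When the double cone test rejects, it is tempting to read the two fits as evidence about the direction of curvature. With one predictor, a concave fit that stays away from the linear fit does rule out a convex regression function. With several bounded predictors this reasoning can be valid in general only on a simplex. It fails on squares and discs, and it is valid on the triangle in the sense of Theorem~\ref{thm:Stat}.

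We have not determined whether the uniform design on a simplex of dimension $d\ge3$ is acute. We conjecture that it is, and that the same is true of all Dirichlet designs. Theorem~\ref{thm:Ridge} and Corollary~\ref{cor:Pair} are special cases. Lemma~\ref{lem:Gain} below holds in every dimension, but the proof of Lemma~\ref{lem:Edge} is specific to three coordinates.

\appendix
\section{Appendix}
\subsection{Dirichlet and gamma designs in the plane}\label{PfTri}
Let $\Delta_iF(\alpha):=F(\alpha+e_i)-F(\alpha)$. For $u$ of polynomial growth on $\R_+^p$,
\begin{equation}\label{eq:Shift}
\E_\alpha[x_iu]=\alpha_i\E_{\alpha+e_i}u,\qquad
\E_{\alpha+e_i}[\partial_iu]=\Delta_i\E_\alpha u.
\end{equation}
The second identity is an integration by parts, and requires $u$ to be $C^1$ with derivatives of polynomial growth. By the first, $\Cov(u,x_j)=\alpha_j\Delta_j\E_\alpha u$. Hence
\begin{equation}\label{eq:Split}
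\E_\alpha[uv]=Q_\alpha(u,v)+\E_\alpha u\,\E_\alpha v+\sum_j\alpha_j(\Delta_j\E_\alpha u)(\Delta_j\E_\alpha v).
\end{equation}
For Lipschitz functions $f,g$ define
\[
H_{ij}:=\Delta_i\Delta_j\E_\alpha f,\qquad H'_{ij}:=\Delta_i\Delta_j\E_\alpha g,\qquad
G_i(\alpha;f,g):=\sum_j(\alpha_j+\delta_{ij})H_{ij}H'_{ij}.
\]
For $s\in(0,\infty)^p$ write $f_s(x):=f(s_1x_1,\ldots,s_px_p)$. On functions of $(\alpha,s)$ consider the operator
\[
\mathcal A_i:=\alpha_i\Delta_i-s_i\,\partial/\partial s_i.
\]
Up to a time change, it generates the posterior parameters under Poisson observation of the $i$th coordinate. We will need only its formula.

\begin{lemma}\label{lem:Gain}
Let $q(\alpha,s):=Q_\alpha(f_s,g_s)$. Then $\mathcal A_iq=-\alpha_iG_i(\alpha;f_s,g_s)$.
\end{lemma}
\begin{proof}
By rescaling $f$ and $g$, it suffices to prove this at $s=\mathbf 1$. Fix $\alpha$, and let $r,r'$ be the residuals of $f,g$ under $\E_\alpha$. Then $q(\beta,s)=Q_\beta(r_s,r'_s)$ for all $\beta,s$. Moreover $\E_\alpha r=\E_{\alpha+e_j}r=0$ for all $j$, and likewise for $r'$.

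For $u$ of polynomial growth, differentiating the gamma density shows that $\E_\alpha u_s$ is smooth in $s$. Its $i$th partial derivative at $s=\mathbf 1$ is $\E_\alpha[(x_i-\alpha_i)u]=\alpha_i\Delta_i\E_\alpha u$. Now take $u=r_s$ and $v=r'_s$ in~\eqref{eq:Split}. Every term on the right after the first is a product of two smooth functions of $s$ that vanish at $\mathbf 1$. Therefore
\[
\frac{\partial q}{\partial s_i}(\alpha,\mathbf 1)=\alpha_i\big\{\E_{\alpha+e_i}[rr']-q(\alpha,\mathbf 1)\big\}.
\]
Next apply~\eqref{eq:Split} to $r,r'$ at the parameter $\alpha+e_i$. We have $\E_{\alpha+e_i}r=0$. Also $\Delta_j\E_{\alpha+e_i}r=\Delta_i\Delta_j\E_\alpha r=H_{ij}$, because the mean of the affine function $f-r$ is affine in the shape parameters. Thus $\E_{\alpha+e_i}[rr']=q(\alpha+e_i,\mathbf 1)+G_i$, and the lemma follows.
\end{proof}

If $f$ is convex and Lipschitz on $\R^p$, then
\begin{equation}\label{eq:Diag}
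H_{ii}\ge0.
\end{equation}
Indeed, $H_{ii}=\E_{\alpha+2e_i}[\partial_{ii}f]$ by~\eqref{eq:Shift} when $f$ is smooth with bounded Hessian. The general case follows because mollification approximates $f$ uniformly by convex functions of this kind.

In the next two lemmas $p=3$, and $(i,j,k)$ denotes a permutation of $(1,2,3)$. Put
\[
a_i:=\alpha_i+1,\qquad b_i:=\alpha_j+\alpha_k+1,\qquad N:=a_i+b_i=\alpha_1+\alpha_2+\alpha_3+2,
\]
and, for a given $f$,
\[
h_i:=-H_{jk},\qquad \ell_{ij}:=\frac{b_i}{\alpha_i}h_i+h_j,\qquad
J:=\ell_{12}\ell_{23}\ell_{31}+\ell_{13}\ell_{32}\ell_{21}.
\]
The matrix $H$ need not be positive semidefinite. The inequality in the next lemma is our substitute.

\begin{lemma}\label{lem:Cubic}
If $f$ is max-linear on $\R^3$, then
\begin{equation}\label{eq:Euler}
a_iH_{ii}+\alpha_jH_{ij}+\alpha_kH_{ik}=0\qquad\mbox{for each }i,
\end{equation}
and $J\ge0$.
\end{lemma}
\begin{proof}
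Let $F(\alpha)=\E_\alpha f$. Since $f(x)=Sf(\Lambda)$, we have $\E_\alpha[Sf]=(N-1)F(\alpha)$. By~\eqref{eq:Shift} this reads $\sum_m\alpha_m\Delta_mF(\alpha)=F(\alpha)$. Subtracting it from the same identity at $\alpha+e_i$ gives~\eqref{eq:Euler}.

We will identify $J$ with a positive multiple of a Gram determinant. Let
\[
\tau_i:=a_i/\alpha_i,\qquad\tau:=\tau_1\tau_2\tau_3,\qquad z_i:=(e_i-e_j)^\top H(e_i-e_k),
\]
and define the symmetric $3\times3$ matrix $M$ by
\[
M_{ii}:=\tau_j\tau_k(z_j+z_k),\qquad M_{ij}:=-\tau_kz_k.
\]
We claim that $M$ is positive semidefinite for every convex Lipschitz $f$ on $\R^3$. For this claim we may again take $f$ smooth with bounded Hessian. By~\eqref{eq:Shift},
\[
\E_{\beta+e_i+e_j}[(\partial_i-\partial_j)u]=\E_{\beta+e_i}u-\E_{\beta+e_j}u=(\Delta_i-\Delta_j)\E_\beta u.
\]
Applying this twice gives, for $i\ne j$ and $l\ne m$,
\[
\E_{\alpha+e_i+e_j+e_l+e_m}[(\partial_i-\partial_j)(\partial_l-\partial_m)f]=(e_i-e_j)^\top H(e_l-e_m).
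\]
For cyclic $(i,j,k)$ let $v_i(x):=x_jx_k(e_j-e_k)/(\alpha_j\alpha_k)$. The last display and the first identity in~\eqref{eq:Shift} yield
\begin{align*}
\E_\alpha[v_i^\top(\nabla^2f)v_i]&=\tau_j\tau_k\,(e_j-e_k)^\top H(e_j-e_k)=M_{ii},\\
\E_\alpha[v_i^\top(\nabla^2f)v_j]&=\tau_k\,(e_j-e_k)^\top H(e_k-e_i)=M_{ij}.
\end{align*}
As $\nabla^2f$ is positive semidefinite, the claim follows.

Expanding the determinant,
\[
\det M=\tau\Big\{\tau\prod_i(z_j+z_k)-2z_1z_2z_3-\sum_i\tau_iz_i^2(z_j+z_k)\Big\}.
\]
Here $\prod_i(z_j+z_k)=\sum_iz_i^2(z_j+z_k)+2z_1z_2z_3$ and $\alpha_1\alpha_2\alpha_3(\tau-\tau_i)=a_ib_i$. So $\det M\ge0$ means that
\begin{equation}\label{eq:Phi}
\Phi:=\sum_ia_ib_i\,z_i^2(z_j+z_k)+2(a_1a_2a_3-\alpha_1\alpha_2\alpha_3)\,z_1z_2z_3\ \ge\ 0.
\end{equation}

Now return to max-linear $f$. By~\eqref{eq:Euler}, $a_iz_i=b_jh_j+b_kh_k-a_ih_i$. Since $b_jb_k-a_ja_k=N\alpha_i$, it follows that
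\[
a_k(a_jz_j+b_kz_k)=(a_k+b_k)b_ih_i+(b_jb_k-a_ja_k)h_j=N\alpha_i\ell_{ij}.
\]
Consequently
\begin{align*}
N^3J/\tau={}&(a_2z_2+b_3z_3)(a_3z_3+b_1z_1)(a_1z_1+b_2z_2)\\
&+(a_3z_3+b_2z_2)(a_2z_2+b_1z_1)(a_1z_1+b_3z_3).
\end{align*}
No term $z_i^3$ occurs on the right. The coefficient of $z_i^2z_j$ is $a_ib_i(a_j+b_j)=Na_ib_i$. The coefficient of $z_1z_2z_3$ is
\[
2(a_1a_2a_3+b_1b_2b_3)=2N(a_1a_2+a_1a_3+a_2a_3-N)=2N(a_1a_2a_3-\alpha_1\alpha_2\alpha_3),
\]
where we used $b_i=N-a_i$, $\alpha_i=a_i-1$ and $a_1+a_2+a_3=N+1$. Comparing with~\eqref{eq:Phi}, we obtain $J=\tau\Phi/N^2\ge0$.
\end{proof}

\begin{lemma}\label{lem:Edge}
Let $f,g$ be max-linear on $\R^3$ and write $G_i=G_i(\alpha;f,g)$. If $i\ne j$ and $H_{ij}H'_{ij}<0$, then $\max(G_i,G_j)\ge0$. In all cases $\max(G_1,G_2,G_3)\ge0$.
\end{lemma}
\begin{proof}
Call a pair $\{i,j\}$ {\em discordant} if $H_{ij}H'_{ij}<0$. By~\eqref{eq:Diag}, every index $i$ with $G_i<0$ belongs to a discordant pair. The second assertion therefore follows from the first.

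Let $h'_i:=-H'_{jk}$ and $t_i:=a_iG_i/(\alpha_j\alpha_k)$, so that $t_i$ has the sign of $G_i$. Eliminating the diagonal entries of $H$ and $H'$ by~\eqref{eq:Euler} gives
\[
t_1=\ell_{23}h'_2+\ell_{32}h'_3,\qquad
t_2=\ell_{13}h'_1+\ell_{31}h'_3,\qquad
t_3=\ell_{12}h'_1+\ell_{21}h'_2.
\]
The determinant of this linear system in $h'$ is $J$. Eliminating $h'_1$ and $h'_2$, we get
\begin{equation}\label{eq:Cramer}
\ell_{13}\ell_{21}\,t_1+\ell_{12}\ell_{23}\,t_2-\ell_{13}\ell_{23}\,t_3=Jh'_3.
\end{equation}
We claim that
\begin{equation}\label{eq:Claim}
\{i,j\}\mbox{ discordant and }t_i,t_j<0\quad\Longrightarrow\quad t_k<t_i+t_j.
\end{equation}
Relabel so that $k=3$. The $t_i$ are symmetric in $f$ and $g$, so we may assume that $h_3<0<h'_3$. By~\eqref{eq:Diag} and~\eqref{eq:Euler},
\[
\alpha_3h_1+\alpha_1h_3\ge0,\qquad\alpha_3h_2+\alpha_2h_3\ge0.
\]
Hence $h_1,h_2>0$. As $b_1,b_2>\alpha_3$, we also get $\ell_{13},\ell_{23}>0$. Moreover $\ell_{12}-\ell_{13}=h_2-h_3>0$ and $\ell_{21}-\ell_{23}=h_1-h_3>0$. The right side of~\eqref{eq:Cramer} is nonnegative by Lemma~\ref{lem:Cubic}, so
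\[
t_3\le\frac{\ell_{21}}{\ell_{23}}\,t_1+\frac{\ell_{12}}{\ell_{13}}\,t_2<t_1+t_2.
\]
This proves~\eqref{eq:Claim}.

Suppose now that $\{1,2\}$ is discordant and $t_1,t_2<0$. Then $t_3<t_1+t_2<0$, so the index $3$ belongs to a discordant pair, say $\{1,3\}$. A second use of~\eqref{eq:Claim} gives $t_2<t_1+t_3$. Adding the two inequalities yields $t_1>0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:Two}
If $f,g$ are max-affine on $\R^2$ and $\alpha\in(0,\infty)^2$, then $G_i(\alpha;f,g)\ge0$ for at least one $i\in\{1,2\}$.
\end{lemma}
\begin{proof}
Suppose that $G_1,G_2<0$. Then $H_{12}H'_{12}<0$ by~\eqref{eq:Diag}. For $\lambda>0$, extend $f$ and $g$ to max-linear functions on $\R^3$ by multiplying the intercept of each affine piece by $x_3/\lambda$. Give $x_3$ the shape $\lambda$, and mark the resulting quantities by a tilde. As $\lambda\to\infty$ we have $x_3/\lambda\to1$ in $L_1$. Hence $\tilde H_{ij}\to H_{ij}$ and $\tilde H'_{ij}\to H'_{ij}$ for $i,j\le2$. By~\eqref{eq:Euler}, $\lambda\tilde H_{i3}$ and $\lambda\tilde H'_{i3}$ remain bounded for $i\le2$. Thus $\lambda\tilde H_{i3}\tilde H'_{i3}\to0$ and $\tilde G_i\to G_i$. For large $\lambda$ this contradicts the first part of Lemma~\ref{lem:Edge}.
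\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:Tri}:}
Fix max-linear $f,g$ on $\R^3$, with Lipschitz constant at most $C$, and fix $\alpha^0\in(0,\infty)^3$. A {\em state} is a pair $(\alpha,m)$ with $m\in[0,\infty)^3$ and with each $\alpha_i$ in the compact set $\{\alpha_i^0,\alpha_i^0+1,\ldots\}\cup\{\infty\}$. Call $i$ {\em active} if $\alpha_i<\infty$ and $m_i>0$. To a state attach a vector $U$ with independent coordinates as follows. If $i$ is active, $U_i$ is gamma with shape $\alpha_i$ and scale $s_i:=m_i/\alpha_i$. Otherwise $U_i=m_i$. Define
\begin{align*}
q&:=\Cov(f(U),g(U))-\sum_{i\ \mathrm{active}}\frac{\Cov(f(U),U_i)\Cov(g(U),U_i)}{\Var U_i},\\
V&:=\sum_{i=1}^3\big(\Var U_i+\E U_i^3\big).
\end{align*}
We show that $q\ge0$ at every state. The state $\alpha=m=\alpha^0$ then gives the Dirichlet case, by Lemma~\ref{lem:Lift}. The states with $\alpha_3=\infty$ and $m_3=1$ give the gamma case, since every max-affine function on $\R^2$ has the form $f(x_1,x_2,1)$.

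The functions $q$ and $V$ are continuous on the state space. For $V$ this is seen from its $i$th term, $m_i^2/\alpha_i+m_i^3(1+1/\alpha_i)(1+2/\alpha_i)$. For $q$, note that along a convergent sequence of states the vectors $U$ can be chosen to converge in $L_2$. This handles every term except those of coordinates that are inactive in the limit. Such a term is at most $C^2\Var U_i$ in absolute value, because $\E(f(U)\mid U_i)$ and $\E(g(U)\mid U_i)$ are $C$-Lipschitz in $U_i$. It therefore tends to zero. We also have
\[
|q|\le C^2\sum_i\Var U_i\le C^2\sum_im_i^2/\alpha_i^0,\qquad V\ge\sum_im_i^3.
\]

Suppose that $q<0$ somewhere, and choose $\eta>0$ so small that $q+\eta V<0$ there. By the last display, $q+\eta V$ is positive for large $\|m\|$. It therefore attains a negative minimum. Consider a minimizing state. There $q<0$, so at least two coordinates are active, by Theorem~\ref{thm:Known}(a).

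Let $i$ be active, and use $(\alpha_i,s_i)$ as the parameters of $U_i$. At the minimum the derivative in $s_i$ vanishes and the forward difference in $\alpha_i$ is nonnegative. Hence $\mathcal A_i(q+\eta V)\ge0$. A direct calculation gives
\[
\mathcal A_i(\alpha_is_i^2)=-\alpha_is_i^2,\qquad
\mathcal A_i\big(\alpha_i(\alpha_i+1)(\alpha_i+2)s_i^3\big)=0,
\]
so that $\mathcal A_iV<0$. It follows that $\mathcal A_iq>0$. Apply Lemma~\ref{lem:Gain} to the active coordinates, with any inactive one held at its constant value. It gives $G_i<0$ for every active $i$. This contradicts Lemma~\ref{lem:Edge} if three coordinates are active, and Lemma~\ref{lem:Two} if two are. \qed

\subsection{Ridge functions on a simplex}\label{PfRidge}
\noindent{\bf Proof of Theorem~\ref{thm:Ridge}:}
By Lemma~\ref{lem:Lift} and affine invariance, it suffices to treat $p$ independent standard exponentials $x_1,\ldots,x_p$, for every $p$. By mollification it is enough to prove that $Q(f,g)\ge0$ for
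\[
f(x)=\psi(a^\top x),\qquad g(x)=\chi(b^\top x),
\]
where $a,b\in\R^p$ and $\psi,\chi$ are smooth convex functions with bounded first and second derivatives. We use induction on $p$. For $p=0$ the form $Q$ is zero.

Let $\E^{(i)}$ and $Q^{(i)}$ refer to the other $p-1$ variables, with $x_i$ set to $0$. Integration by parts gives
\begin{equation}\label{eq:Exp}
\E[\partial_iu]=\E u-\E^{(i)}u,\qquad\E[(x_j-1)u]=\E[x_j\partial_ju].
\end{equation}
For $y\in\R_+^p$ let $q(y):=Q(f(y+\cdot),g(y+\cdot))$. This function is bounded and continuously differentiable. Suppose that $q(0)<0$. Then $q(y)\exp(-\frac12\sum_iy_i)$ attains a negative minimum over $\R_+^p$. At a minimizer its partial derivatives are nonnegative, so
\begin{equation}\label{eq:Neg}
q-\partial_iq\le q/2<0,\qquad i=1,\ldots,p.
\end{equation}
From now on let $f,g$ denote the translates by this minimizer, which have the same form as before. Let $r,r'$ be their residuals. The derivatives $\partial_ir,\partial_ir'$ differ from $\partial_if,\partial_ig$ by constants, and $\E r=\E r'=0$. Hence
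\[
\partial_iq=\E[r'\partial_if]+\E[r\,\partial_ig]=\E[\partial_i(rr')]=q-\E^{(i)}[rr'].
\]
Thus~\eqref{eq:Neg} says that $\E^{(i)}[rr']<0$ for all $i$. On the other hand,
\[
\E^{(i)}[rr']=Q^{(i)}(f,g)+\E^{(i)}r\;\E^{(i)}r'+\sum_{j\ne i}\E^{(i)}[(x_j-1)r]\;\E^{(i)}[(x_j-1)r'],
\]
and $Q^{(i)}(f,g)\ge0$ by the induction hypothesis. Since $r\perp\s$, \eqref{eq:Exp} gives $\E[x_i\partial_ir]=0$, and then
\begin{align*}
\E^{(i)}r&=-\E[\partial_ir]=\E[(x_i-1)\partial_ir]=\E[x_i\partial_{ii}f],\\
\E^{(i)}[(x_j-1)r]&=-\E[(x_j-1)\partial_ir]=-\E[x_j\partial_{ij}f],\qquad j\ne i.
\end{align*}
The same formulas hold for $r'$ and $g$. Put
\[
c_j:=\E[x_j\psi''(a^\top x)]\;\E[x_j\chi''(b^\top x)]\ge0,\qquad\Gamma:=\sum_jc_ja_jb_j.
\]
We conclude that, for every $i$,
\[
0>\sum_{j=1}^p\E[x_j\partial_{ij}f]\;\E[x_j\partial_{ij}g]=a_ib_i\Gamma.
\]
In particular $\Gamma\ne0$, so some $c_i$ is positive. Multiplying by $c_i$ and summing over $i$ gives $\Gamma^2<0$, which is impossible. \qed

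\subsection{Limits of the concave fit}\label{PfStat}
\noindent{\bf Proof of Theorem~\ref{thm:Stat}:}
Identify a function with its vector of values at $X_1,\ldots,X_n$. Put $\mathbf r:=\mathbf Y-\hat\bt_S$ and $\mathbf d:=\hat\bt_{D,L}-\hat\bt_S$. By the strong law, the coefficients of the linear fit converge a.s.\ to those of $P\phi_0$, and $\|\mathbf r\|^2/n$ has a positive finite limit. Also $\langle\mathbf r,\psi\rangle/n\to Q(\phi_0,\psi)$ a.s.\ for each continuous $\psi$.

(a) For large $n$ the linear fit is $L$-Lipschitz. The projection inequality then gives $\|\mathbf d\|^2\le\langle\mathbf r,\mathbf d\rangle$. As $\mathbf r$ is orthogonal to affine functions,
\[
\|\mathbf d\|^2\le\sup_{\psi\in\Psi}\langle\mathbf r,\psi\rangle,
\]
where $\Psi$ is the class of concave $L$-Lipschitz functions vanishing at the origin. This class is totally bounded in the supremum norm on the support of $\mu$, so the convergence of $\langle\mathbf r,\psi\rangle/n$ is uniform over $\Psi$. All the limits are nonpositive because $\mu$ is acute. Hence $\|\mathbf d\|^2/n\to0$ a.s.

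(b) Choose max-affine $\phi_0$ and $g$ with $Q(\phi_0,g)<0$. Let $L$ exceed the sum of $\|\nabla P\phi_0\|$ and the Lipschitz constant of $g$. For large $n$ the vector $\hat\bt_S-g$ is feasible, so $\langle\mathbf r-\mathbf d,-g-\mathbf d\rangle\le0$. Therefore
\[
-\langle\mathbf r,g\rangle\le\langle\mathbf d,\mathbf r-g\rangle\le\|\mathbf d\|\,\|\mathbf r-g\|.
\]
The left side divided by $n$ has a positive limit, and $\|\mathbf r-g\|^2/n$ is bounded. Thus $\liminf_n\|\mathbf d\|^2/n>0$ a.s. \qed

\end{document}
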